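# Cycle and Decay: The Optimal Data Order and Learning Rate Schedule for SGD's Final Iterate in Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

For streaming least squares, the final iterate of stochastic gradient descent (SGD) with geometrically decaying stepsizes is within a factor $O(\log\kappa)$ of the statistical rate, where $\kappa$ is the condition number. Such schedules are commonly run for several epochs on one dataset. This work asks how small the final iterate's risk can be with $n$ samples and $Kn$ gradient evaluations, when the stepsizes, the batch sizes and the order of the data are all chosen freely in advance.

This paper determines the answer, including its constant, for stepsizes in the usual stable range. If $\kappa\to\infty$, $K\sim(\log\kappa)/\beta$ and $\kappa\log^5\kappa\le n\le\kappa^{O(1)}$, the best worst-case ratio to the statistical rate tends to
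$$\Phi(\beta)=\frac\beta4\sum_{m\in\mathbb Z}\operatorname{sech}^2\frac{m\beta}{2}.$$
It is attained by cycling through the data in a fixed order while the stepsize decays exponentially. For example, $\log_{10}\kappa$ epochs leave a loss of $0.65\%$, and nothing does better. The optimizer is also essentially unique: every optimal plan must decay geometrically and revisit its samples cyclically at almost every step. Random reshuffling is therefore strictly suboptimal under every schedule. The lower bound reduces the design of SGD to an energy minimization problem on the line, whose solution is a lattice.

## 1 Introduction

With $n$ samples in $d$ dimensions and noise level $\sigma^2$, the statistical rate for least squares is $\sigma^2d/(2n)$. Averaged SGD attains it in one pass (Polyak and Juditsky, 1992; Jain et al., 2018). The final iterate is harder to control, because one scalar stepsize has to serve every eigenvalue of the Hessian.

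**One pass:** Ge, Kakade, Kidambi and Netrapalli (2019) showed that polynomially decaying stepsizes can lose a factor $\kappa$. Their step decay schedule halves the stepsize after each of logarithmically many phases, and a refinement of it loses only $O(\log\kappa)$. Each phase draws fresh samples, and each eigendirection is estimated mostly from a few phases. This accounts for the logarithm.

**Several passes:** If the phases reuse one dataset, every eigendirection can see all the data. The risk then depends on how evenly the samples are weighted, which is decided jointly by the stepsizes and the data order. This suggests the following question.

> *Given $n$ samples and a budget of $Kn$ gradient evaluations, which data order and which stepsizes give the best final iterate, and how far is it from the statistical rate?*

The answer is the following procedure.

> **Algorithm 1: Cyclic exponential decay**
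>
> **Input:** initial vector $w$, samples $(x_i,y_i)_{i\le n}$, stepsize $\eta_0$, decay rate $\beta$, number of epochs $K$.
>
> **For** $t=1,\dots,Kn$: set $i=1+((t-1)\bmod n)$ and $w\leftarrow w-\eta_0e^{-\beta t/n}(\langle w,x_i\rangle-y_i)x_i$.
>
> **Output:** $w$.

| Order and schedule | Epochs | Risk / statistical rate |
|---|---|---|
| Fresh samples, refined step decay (Ge et al.) | $1$ | $O(\log\kappa)$ |
| Reshuffling, best constant step, fixed instance (Yan et al.) | $K=o(\log n)$ | $\operatorname{tr}(H)\log(Kn)/(4d\mu K)$ |
| | $K=\omega(\log n)$ | $1$ |
| Cyclic, halving after each epoch (Proposition 4) | $\log_2\kappa$ | $\le1.041$ |
| **Optimum over all orders and schedules** (Theorem 1, Corollary 3) | $(\log\kappa)/\beta$ | $\Phi(\beta)$ |
| | $\log_{100}\kappa$ | $1.24$ |
| | $\log_{10}\kappa$ | $1.0065$ |
| | $\log_2\kappa$ | $1+4.9\cdot10^{-11}$ |

*Table 1: Excess risk of the final iterate, with factors $1+o(1)$ suppressed. The Hessian is $H$ and its least eigenvalue is $\mu$. The last three entries are rounded values of $\Phi$.*

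**Our contributions:**

- *A lower bound for every order and schedule.* On one explicit instance, no choice of order, batch sizes and stable stepsizes beats $\Phi(\beta)$. The order need not consist of epochs, and the plan may be tuned to the instance.
- *Optimality of cyclic exponential decay.* Algorithm 1 attains $\Phi(\beta)$ on every instance. The bound is non-asymptotic, allows misspecified noise, and needs only $\kappa\operatorname{polylog}\kappa$ samples.
- *Uniqueness.* Every asymptotically optimal plan is almost cyclic and almost exponential.

**Related work:**

*Schedules for one pass.* Pan, Ye and Zhang (2022) showed that step decay does lose a logarithm, and designed schedules adapted to the spectrum. Wu et al. (2022) treated overparameterized problems. Li et al. (2026) and Colomban, Bach and Schaipp (2026) study schedules under power-law spectra.

*Data reuse.* Pillaud-Vivien, Rudi and Bach (2018) and Lin, Wu and Bartlett (2025) show that several passes improve rates on hard power-law problems. The closest work is Yan et al. (2025), which finds the sharp risk of random reshuffling with the best constant stepsize. They leave open how the benefit of reuse saturates under decaying stepsizes. These works do not optimize the data order. Our upper bound shares with Yan et al. the device of replacing each epoch's matrix product by its mean.

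*Shuffling.* For the training loss with constant stepsizes, Safran and Shamir (2020) show that a single shuffle is worse than reshuffling when there are many epochs. Yun, Sra and Jadbabaie (2021) ask when it can be better. Our results give the reverse ranking for the worst-case population risk with optimized stepsizes.

*Tools.* The auxiliary function in our lower bound comes from the proof by Cohn and Kumar (2007, Section 9) that $\mathbb Z$ is universally optimal. The smallness of $\Phi-1$ is an instance of the exponential accuracy of the trapezoidal rule (Trefethen and Weideman, 2014).

**Paper organization:** Section 2 gives the setup, Section 3 the results and Section 4 a discussion. All proofs are in the appendices.

## 2 Problem Setup

**Notation:** Logarithms are natural, $\|v\|_H^2=v^\top Hv$, and $C_\beta$ denotes constants depending only on $\beta$.

We minimize $f(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$ over $\mathbb R^d$. Let $w^*$ be the minimizer, $H=\mathbb E[xx^\top]$ and $\epsilon=y-\langle w^*,x\rangle$, so that $\mathbb E[\epsilon x]=0$. We assume
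$$\|x\|\le R\ \text{ almost surely},\qquad \Sigma:=\mathbb E[\epsilon^2xx^\top]\preceq\sigma^2H. \tag{1}$$
The extreme eigenvalues of $H$ are $0<\mu\le L$, and $\kappa=R^2/\mu$. Since $\operatorname{tr}H\le R^2$, we have $d\le\kappa$.

The data are $n$ independent samples. A **plan** of length $T$ consists of indices $i_1,\dots,i_T\in[n]$, stepsizes $\eta_1,\dots,\eta_T\ge0$, and a partition of $\{1,\dots,T\}$ into consecutive batches. Each batch $B$ must satisfy $\eta_B:=\sum_{t\in B}\eta_t\le1/R^2$, and performs the update
$$w\leftarrow w-\sum_{t\in B}\eta_t(\langle w,x_{i_t}\rangle-y_{i_t})x_{i_t}.$$
A plan may be random, but is independent of the data. This covers cycling, reshuffling, sampling with replacement and growing batch sizes.

We measure the final iterate $w_T$ by
$$\rho=\frac{\mathbb Ef(w_T)-f(w^*)}{\sigma^2d/(2n)}=\frac{n\,\mathbb E\|w_T-w^*\|_H^2}{\sigma^2d}.$$
Let $\mathcal C_\kappa$ be the class of instances, in any dimension, that satisfy (1) with $R=1$, $\mu\ge1/\kappa$ and $\|w_0-w^*\|_H^2\le\sigma^2d$. Throughout, $\beta>0$ is fixed and $o(1)$ refers to $\kappa\to\infty$.

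## 3 Main results

All the results involve the function
$$\Phi(\beta)=\frac\beta4\sum_{m\in\mathbb Z}\operatorname{sech}^2\frac{m\beta}2=1+2\sum_{m\ge1}\frac{2\pi^2m/\beta}{\sinh(2\pi^2m/\beta)}. \tag{2}$$
The first form gives $\Phi(\beta)\sim\beta/4$ as $\beta\to\infty$. The second gives $\Phi(\beta)-1\sim(8\pi^2/\beta)e^{-2\pi^2/\beta}$ as $\beta\to0$.

### 3.1 A lower bound for every order and schedule

**Theorem 1.** *For every large $\kappa$ there is an instance in $\mathcal C_\kappa$, with $d=O(\log^3\kappa)$ and independent Gaussian noise, that has the following property. If $n\ge\kappa$, every plan of length $T\le(1+o(1))\,n\log\kappa/\beta$ satisfies*
$$\rho\ge\Phi(\beta)-o(1).$$

To see where $\Phi$ comes from, let $u_t=\sum_{s>t}\eta_s$ and assign to step $t$ the interval $[\log u_t,\log u_{t-1}]$. An eigendirection with eigenvalue $\lambda$ averages the samples whose intervals lie near $\log(1/\lambda)$.

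Now colour each interval by its sample. A plan becomes a colouring of a segment of length about $\log\kappa$, with $T$ pieces and $n$ colours. Its risk is an energy in which pieces of the same colour repel each other through the kernel $\frac14\operatorname{sech}^2(z/2)$. The energy is least when each colour forms a lattice of spacing $\beta$. Algorithm 1 produces this colouring.

### 3.2 Optimality of cyclic exponential decay

**Theorem 2.** *Assume (1), $n\ge\max(d,3)$, $\eta_0R^2\log n\le1/50$, $K\ge1$ and $\tau:=Ln\eta_0e^{-\beta K}\le1$. Then Algorithm 1 satisfies*
$$\begin{aligned}\big(\mathbb E\|w_T-w^*\|_H^2\big)^{1/2}\le{}&\Big[\big(\Phi(\beta)+C_\beta(\tau+\tfrac1n)\big)\frac{\operatorname{tr}(H^{-1}\Sigma)}n\Big]^{1/2}+C_\beta K\Big[\eta_0R^2\log n\cdot\frac{\sigma^2d}n\Big]^{1/2}\\&+\sqrt\kappa\,\exp\!\big(-\tfrac12e^{-\beta}\mu n\eta_0\big)\|w_0-w^*\|_H.\end{aligned}$$

The leading term contains the instance's own statistical constant $\operatorname{tr}(H^{-1}\Sigma)$, which is at most $\sigma^2d$.

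**Corollary 3.** *Fix $p>1$ and let $\kappa\log^5\kappa\le n\le\kappa^p$. Take*
$$\eta_0=\frac{4e^\beta\kappa\log n}n,\qquad K=\Big\lceil\frac{\log(4e^\beta\kappa\log^2n)}\beta\Big\rceil=(1+o(1))\frac{\log\kappa}\beta.$$
*Then Algorithm 1 has $\sup_{\mathcal C_\kappa}\rho=\Phi(\beta)+o(1)$, matching Theorem 1.*

It follows that a ratio $1+\varepsilon$ costs $(c_\varepsilon+o(1))\log\kappa$ epochs, where $c_\varepsilon\sim\log(1/\varepsilon)/(2\pi^2)$ as $\varepsilon\to0$.

The original step decay schedule also does well when each of its phases is one pass over the same data.

**Proposition 4.** *Use the cyclic order with $\eta_t=\eta_02^{-\lceil t/n\rceil}$. Then Theorem 2 holds with $\beta=\log2$ and with $\Phi(\beta)$ replaced by $1.041$.*

### 3.3 Optimal plans must cycle and decay geometrically

Call step $t$ **$\varepsilon$-regular** if both of the following hold:

1. $\eta_t>0$ and $|u_t/\eta_t-n/\beta|\le\varepsilon n$.
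2. Sample $i_t$ is next used at a step $t+s$ with $|s-n|\le\varepsilon n$.

A positive summable sequence is geometric exactly when $u_t/\eta_t$ is constant. The first condition is therefore a local form of exponential decay, and the second is a local form of cycling.

**Theorem 5.** *Consider a sequence of plans with $\kappa\to\infty$, $n\ge\kappa$, $T\le(1+o(1))\,n\log\kappa/\beta$ and $\sup_{\mathcal C_\kappa}\rho\le\Phi(\beta)+o(1)$. For every $\varepsilon>0$, the fraction of steps that are $\varepsilon$-regular tends to one in probability.*

Under random reshuffling, sampling with replacement, or reversal of the order after each epoch, the second condition holds for an expected fraction $O(\varepsilon)$ of the steps. These orders therefore stay bounded away from the optimum under every schedule.

The same is true of stepsizes that are constant within epochs, under every order. For them, $u_t/\eta_t$ falls by one at each step of an epoch, so the first condition holds at most $2\varepsilon n+1$ times per epoch.

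## 4 Conclusions and Discussion

When data can be reused, the logarithm in the step decay bound becomes a number of epochs, and $\Phi$ gives the exact trade between epochs and risk. Geometric decay is optimal down to the constant, provided that it is smooth and the data order is kept fixed.

The optimality statements are asymptotic in $\kappa$. They concern plans that do not inspect the data, keep each update's stepsize below $1/R^2$, and use neither momentum nor averaging. The effect of larger steps or of orders chosen from the covariates is left open.

## References

- H. Cohn, A. Kumar. Universally optimal distribution of points on spheres. *J. Amer. Math. Soc.*, 2007.
- N. Colomban, F. Bach, F. Schaipp. Asymptotic risk of learning-rate schedules for least-squares regression with discretely distributed features. arXiv:2610.16518, 2026.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. *NeurIPS*, 2019.
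- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Parallelizing stochastic gradient descent for least squares regression. *JMLR*, 2018.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws. arXiv:2602.06797, 2026.
- L. Lin, J. Wu, P. Bartlett. Improved scaling laws in linear regression via data reuse. arXiv:2506.08415, 2025.
- R. Pan, H. Ye, T. Zhang. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. *ICLR*, 2022.
- L. Pillaud-Vivien, A. Rudi, F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- I. Safran, O. Shamir. How good is SGD with random shuffling? *COLT*, 2020.
- L. N. Trefethen, J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Review*, 2014.
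- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. *ICML*, 2022.
- T. Yan, H. Wen, B. Li, K. Luo, W. Chen, K. Lyu. Larger datasets can be repeated more. arXiv:2511.13421, 2025.
- C. Yun, S. Sra, A. Jadbabaie. Can single-shuffle SGD be better than reshuffling SGD and GD? arXiv:2103.07079, 2021.

## A Preliminaries

Define
$$\psi(z)=\exp(z-e^z),\qquad\Psi(z)=\sum_{m\in\mathbb Z}\psi(z+m\beta),\qquad k(z)=\tfrac14\operatorname{sech}^2(z/2).$$
Substituting $e^r$ for the variable of integration gives
$$\int_{\mathbb R}\psi(z+r)\psi(z'+r)\,dr=\frac{e^{z+z'}}{(e^z+e^{z'})^2}=k(z-z'). \tag{3}$$
Consequently
$$\beta\int_0^\beta\Psi^2=\beta\sum_{m\in\mathbb Z}k(m\beta)=\Phi(\beta). \tag{4}$$
The smooth periodic function $\Psi$ has Fourier coefficients $\Gamma(1-2\pi\mathrm im/\beta)/\beta$. Parseval's identity and $|\Gamma(1+\mathrm iy)|^2=\pi y/\sinh(\pi y)$ then give the second form in (2).

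The next lemma is the construction of Cohn and Kumar. We prove it in the form needed here.

**Lemma 6.** *There are even, continuous, integrable, positive definite functions $g_j$ with $g_j(0)=1$, and summable coefficients $\alpha_j\ge0$, such that $g=\sum_j\alpha_jg_j$ and $\Delta=k-g$ satisfy:*

1. *$\Delta$ is continuous and nonnegative on $\mathbb R$, and is positive and nonincreasing on $[0,\beta)$.*
2. *The number $a=\sum_j\alpha_j\int g_j$ is positive, and $a+\beta\Delta(0)=\Phi(\beta)$.*

*Proof.* The product formula for $\cosh$ gives
$$F(v):=k(\sqrt v)=\frac14\prod_{m\ge1}\Big(1+\frac v{\pi^2(2m-1)^2}\Big)^{-2}.$$
Thus $F$ is completely monotone on $[0,\infty)$, and its divided differences of order $r$ have sign $(-1)^r$.

Set $v_{2m-1}=v_{2m}=(m\beta)^2$. For even $N$, let $P_N$ be the Hermite interpolant of $F$ at $v_1,\dots,v_N$. For $v\ge0$,
$$F(v)-P_N(v)=F[v_1,\dots,v_N,v]\prod_{l\le N}(v_l-v)\ge0. \tag{5}$$
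On $[0,\beta^2]$ both factors are nonnegative and nonincreasing. For the first factor, this holds because its derivative is a divided difference of odd order.

Newton's formula, starting from the last node, gives
$$P_N(v)=\sum_{j=1}^NF[v_j,\dots,v_N]\prod_{l=j+1}^N(v-v_l)=\sum_{j=1}^N\alpha_{j,N}\prod_{l=j+1}^N\Big(1-\frac v{v_l}\Big).$$
Here $\alpha_{j,N}\ge0$ and $\sum_j\alpha_{j,N}=P_N(0)\le1/4$. Pass to a subsequence along which $\alpha_{j,N}\to\alpha_j$ for each $j$ and $P_N(0)\to\alpha_\infty+\sum_j\alpha_j$, where $\alpha_\infty\ge0$.

Put $g_j(z)=\prod_{l>j}(1-z^2/v_l)$. For fixed $z$, the products $\prod_{l=j+1}^N(1-z^2/v_l)$ tend to one as $j\to\infty$, uniformly in $N\ge j$. Hence $P_N(z^2)\to\alpha_\infty+g(z)$.

The classical cosine integral states that, for $m\ge0$,
$$S_m(z):=\prod_{r>m}\Big(1-\frac{z^2}{r^2\beta^2}\Big)=\frac{\int_{-\pi}^\pi\cos^{2m}(\vartheta/2)\,e^{\mathrm i\vartheta z/\beta}\,d\vartheta}{\int_{-\pi}^\pi\cos^{2m}(\vartheta/2)\,d\vartheta}.$$
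The sine product gives $S_m(z)=O(|z|^{-2m-1})$. We have $g_{2m}=S_m^2$ and $g_{2m-1}=S_{m-1}S_m$. Therefore $g_j=O(z^{-4})$, and $g_j$ is the characteristic function of a continuous density that vanishes outside $(-2\pi/\beta,2\pi/\beta)$. Poisson summation yields
$$\int g_j=\beta\sum_{m\in\mathbb Z}g_j(m\beta).$$
All terms of this sum are nonnegative, by the product formula for $S_m$.

Since $|g_j|\le1$, the function $g$ is continuous and vanishes at infinity. By (5), $\alpha_\infty+g\le k$, which forces $\alpha_\infty=0$. So $\Delta\ge0$, $\Delta$ is nonincreasing on $[0,\beta]$, and $\Delta(m\beta)=0$ for $m\ne0$. Summing the Poisson identities gives
$$a=\beta\sum_mg(m\beta)=\Phi(\beta)-\beta\Delta(0),\qquad a\ge2\beta k(\beta)>0.$$

Finally, a zero of $\Delta$ in $[0,\beta)$ would make $g=k$ on an interval. This is impossible, because $k$ has a pole at $\mathrm i\pi$, while $g$ is entire as the Fourier transform of a compactly supported measure. ∎

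**Lemma 7.** *As $\Lambda\to\infty$, uniformly over measurable subsets $E$ of an interval of length $\Lambda$,*
$$\iint_{E\times E}g(z-z')\,dz\,dz'\ge(a-o(1))\,|E|^2/\Lambda.$$

*Proof.* Let $G$ be a finite partial sum of $\sum_j\alpha_jg_j$, and let $Q$ be the bilinear form with kernel $G(z-z')$. Enlarge the interval by $\sqrt\Lambda$ at both ends, and let $\chi$ be $|E|/\Lambda$ times its indicator.

Since $G$ is integrable, both $Q(1_E,\chi)$ and $Q(\chi,\chi)$ equal $(\int G+o(1))|E|^2/\Lambda$. Positive definiteness gives
$$Q(1_E,1_E)\ge2Q(1_E,\chi)-Q(\chi,\chi)=\Big(\int G+o(1)\Big)\frac{|E|^2}\Lambda.$$
The remainder $g-G$ is positive definite, and $\int G$ can be made arbitrarily close to $a$. ∎

We also use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Let $Y_s$ be a $d\times d$ martingale starting at zero, with increments $\|X_s\|\le b$. Consider the event that, for some $s$, we have $\|Y_s\|\ge\alpha$ while both $\sum_{r\le s}\mathbb E_{r-1}X_rX_r^\top$ and $\sum_{r\le s}\mathbb E_{r-1}X_r^\top X_r$ have norm at most $v$. Its probability is at most
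$$2d\exp\Big(-\frac{\alpha^2}{2v+2b\alpha/3}\Big). \tag{6}$$

**Lemma 8 (One pass).** *Assume (1) and $n\ge\max(d,3)$. Let $0\le\eta_1,\dots,\eta_n\le\gamma$, where $\theta=\gamma R^2$ satisfies $\theta\log n\le1/50$. Put $A_s=x_sx_s^\top$, $P_s=I-\eta_sA_s$, and*
$$M=P_n\cdots P_1,\qquad\xi=\sum_{s=1}^n\eta_sP_n\cdots P_{s+1}\epsilon_sx_s.$$
*Define $\bar M$ and $\bar\xi$ by replacing each $P_s$ with $I-\eta_sH$. Then:*

1. *$\mathbb E\|Mv\|^2\le\exp(-\mu\sum_s\eta_s)\|v\|^2$ for every fixed $v$.*
2. *$\mathbb E\|\xi\|^2\le\gamma\sigma^2d$ and $\mathbb E\|\xi-\bar\xi\|^2\le\theta\gamma\sigma^2d$.*
3. *Conditionally on any one sample, $\|M-\bar M\|>7\sqrt{\theta\log n}$ has probability at most $n^{-4}$.*

*Proof.* We have $0\preceq P_s\preceq I$, $\mathbb EP_s^2\preceq I-\eta_sH$ and $\mathbb E(A_s-H)^2\preceq R^2H$. Part 1 follows.

Part 2 uses the standard covariance induction, as in Ge et al. (2019). The recursion $\xi_s=P_s\xi_{s-1}+\eta_s\epsilon_sx_s$, with $\xi_0=0$, ends at $\xi$. Each $\xi_{s-1}$ has mean zero and is independent of sample $s$, so cross terms vanish. If $\mathbb E\xi_{s-1}\xi_{s-1}^\top\preceq\gamma\sigma^2I$, then
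$$\mathbb E\xi_s\xi_s^\top\preceq\gamma\sigma^2(I-\eta_sH)+\eta_s^2\sigma^2H\preceq\gamma\sigma^2I.$$
The difference $r_s=\xi_s-\bar\xi_s$ satisfies $r_s=(I-\eta_sH)r_{s-1}+\eta_s(H-A_s)\xi_{s-1}$. The last term is conditionally centred and has covariance at most $\eta_s\theta\gamma\sigma^2H$. The same induction gives $\mathbb Er_sr_s^\top\preceq\theta\gamma\sigma^2I$. Taking traces proves part 2.

For part 3, let $\Pi_s=P_s\cdots P_1$, $Z_s=\eta_s\Pi_{s-1}^\top A_s\Pi_{s-1}$ and $G_s=\sum_{r\le s}\mathbb E_{r-1}Z_r$. Then $0\preceq Z_s\preceq\theta I$. Also $Z_s\preceq\Pi_{s-1}^\top\Pi_{s-1}-\Pi_s^\top\Pi_s$, so $\sum_sZ_s\preceq I$.

At the first $s$ with $\|G_s\|>2$, the martingale $G_s-\sum_{r\le s}Z_r$ has norm at least one. Its predictable variation at that time is at most $\theta G_s\preceq3\theta I$. By (6),
$$\mathbb P(\|G_n\|>2)\le2d\,e^{-1/(7\theta)}.$$

With $D_s=\prod_{r>s}(I-\eta_rH)$, telescoping gives $M-\bar M=\sum_sX_s$, where $X_s=\eta_sD_s(H-A_s)\Pi_{s-1}$. These are martingale increments of norm at most $\theta$, and
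$$\sum_s\mathbb E_{s-1}X_s^\top X_s\preceq\theta G_n,\qquad\sum_s\mathbb E_{s-1}X_sX_s^\top\preceq\theta\sum_s\eta_sHD_s^2\preceq\theta I.$$
Apply (6) with $v=2\theta$ and $\alpha=6\sqrt{\theta\log n}\le1$. This gives
$$\mathbb P(\|M-\bar M\|>\alpha)\le2d\,e^{-1/(7\theta)}+2d\,e^{-\alpha^2/(5\theta)}\le4n^{-6}\le n^{-4}.$$
Replacing one sample changes $M$ by at most $\theta\le\sqrt{\theta\log n}$. The conditional bound follows. ∎

## B Proofs of results in Section 3.1

Take $R=1$ and fix a deterministic plan. For $0<c\le1$, consider the scalar instance with $x=\sqrt c$, noise $N(0,\sigma^2)$ and $\sqrt c\,(w_0-w^*)=\sigma$. Unrolling the updates gives
$$\sqrt c\,(w_T-w^*)=\sigma b(c)+\sum_iW_i(c)\epsilon_i,$$
where
$$b(c)=\prod_B(1-c\eta_B),\qquad W_i(c)=\sum_{t:\,i_t=i}\omega_t(c),\qquad\omega_t(c)=c\eta_t\prod_{B\text{ after }t}(1-c\eta_B)\ge0. \tag{7}$$
The last product runs over the batches that follow the one containing $t$. On this instance $\rho=nV(c)$, where $V(c)=b(c)^2+\sum_iW_i(c)^2$.

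For a large parameter $\Lambda$, set
$$m=\lceil\Lambda^3\rceil,\qquad h=\Lambda/m,\qquad c_j=e^{-jh},\qquad\bar V=\frac1m\sum_{j=1}^mV(c_j).$$
With $u_t=\sum_{s>t}\eta_s$ and $\log0=-\infty$, define
$$\mathcal I=[\log\Lambda,\ \Lambda-\log\Lambda],\qquad J_t=\mathcal I\cap[\log u_t,\log u_{t-1}],\qquad E_i=\bigcup_{t:\,i_t=i}J_t.$$
Finally, let
$$\mathcal X=\sum_{t\ne s,\ i_t=i_s}\ \iint_{J_t\times J_s}\Delta(z-z')\,dz\,dz'\ \ge0.$$

**Lemma 9.** *Either $\bar V\ge1/(4m)$, or the intervals $J_t$ tile $\mathcal I$ and*
$$\bar V\ge(1-o(1))\Big[\frac a{\Lambda^2}\sum_i|E_i|^2+\frac{\Delta(0)}\Lambda\sum_t|J_t|^2+\frac{\mathcal X}\Lambda\Big]. \tag{8}$$
*In the second case we also have*
$$\bar V\ge(1-o(1))\Big[\frac an+\frac{\Delta(0)\Lambda}T\Big]. \tag{9}$$
*Here $o(1)\to0$ as $\Lambda\to\infty$, uniformly in $n$, $T$ and the plan.*

*Proof.* If $u_0<e^\Lambda/\Lambda$, then $b(c_m)\ge1-c_mu_0\ge1/2$, and the first alternative holds. Otherwise the $J_t$ tile $\mathcal I$. Moreover $|J_t|\le\eta_t/\Lambda\le1/\Lambda$.

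*Step 1: the weights.* Let $\varphi(z)=\psi(z)\mathbf 1\{e^z\le2\log\Lambda\}$. We claim that
$$\omega_t(c)\ge(1-o(1))\int_{J_t}\varphi(z+\log c)\,dz. \tag{10}$$
If the integral is nonzero, then $c\le2\log\Lambda/\Lambda$ and $cu_t\le2\log\Lambda$. Using $\eta_B\le1$ and $1-r\ge e^{-r-r^2}$ on $[0,1/2]$, we get
$$\omega_t(c)\ge c\eta_te^{-cu_t-c^2u_t}\ge(1-o(1))\,c\eta_te^{-cu_t}.$$
The integral in (10) is at most $\int_{u_t}^{u_t+\eta_t}ce^{-cu}\,du\le c\eta_te^{-cu_t}$. This proves the claim.

*Step 2: averaging over $c$.* For $z,z'\in\mathcal I$, we claim that
$$h\sum_{j=1}^m\varphi(z-jh)\varphi(z'-jh)\ge k(z-z')-5\Lambda^{-2}. \tag{11}$$
The function $r\mapsto\varphi(z+r)\varphi(z'+r)$ is unimodal and at most one. Its Riemann sum on $[-\Lambda,0]$ therefore has error at most $2h\le2\Lambda^{-2}$. It vanishes for $r>0$, and its integral over $r<-\Lambda$ is at most $e^{z+z'-2\Lambda}\le\Lambda^{-2}$. Replacing $\varphi$ by $\psi$ changes its full integral by at most $2\int(\psi-\varphi)=2\Lambda^{-2}$. Now (11) follows from (3).

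*Step 3: the energy bound.* Sum (10) over the steps that use sample $i$, square, and apply (11). This gives
$$\bar V\ge\frac{1-o(1)}\Lambda\sum_i\Big[\iint_{E_i\times E_i}k(z-z')\,dz\,dz'-\frac{5|E_i|^2}{\Lambda^2}\Big].$$
Write $k=g+\Delta$. By Lemma 7 and $a>0$, the contribution of $g$ gives the first term of (8) and absorbs the subtracted error. By continuity of $\Delta$, each square $J_t\times J_t$ contributes $(\Delta(0)+o(1))|J_t|^2$. The remaining contribution of $\Delta$ is $\mathcal X$. This proves (8).

Inequality (9) follows by Cauchy–Schwarz, since $\sum_i|E_i|=\sum_t|J_t|=(1-o(1))\Lambda$. ∎

**Proof of Theorem 1.** Let $\Lambda=\log\kappa-4\log\log\kappa$ and $d=m$. Let $x=\sqrt{c_j}\,e_j$ with probability $1/d$, where $e_j$ is the $j$th coordinate vector. Take independent $N(0,\sigma^2)$ noise and $(w_0-w^*)_j=\sigma/\sqrt{c_j}$. For large $\kappa$ we have $\mu=e^{-\Lambda}/d\ge1/\kappa$ and $\|w_0-w^*\|_H^2=\sigma^2$. So the instance lies in $\mathcal C_\kappa$.

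Condition on the plan. Coordinate $j$ runs the scalar instance $c_j$ under a *thinned* plan, which keeps only the samples supported on that coordinate. Each sample is kept independently with probability $1/d$, so the law of the thinned plan does not depend on $j$. By linearity of expectation,
$$\rho=n_0\,\mathbb E\bar V,\qquad n_0=n/d,$$
where $\bar V$ is computed for a single thinned plan. If that plan has $n'$ samples and $T'$ steps, then $\mathbb En'=n_0$ and $\mathbb ET'=T/d$.

Put $T_0=n_0\Lambda/\beta$ and
$$Y=a\Big(\frac2{n_0}-\frac{n'}{n_0^2}\Big)+\Delta(0)\Lambda\Big(\frac2{T_0}-\frac{T'}{T_0^2}\Big).$$
In the second case of Lemma 9, convexity of $r\mapsto1/r$ and (9) give $\bar V\ge(1-o(1))Y$. In the first case the same inequality holds, because $Y\le2\Phi(\beta)/n_0\le1/(4d)$ when $n\ge\kappa$ and $\kappa$ is large.

Since $\mathbb ET'\le(1+o(1))T_0$, taking expectations gives
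$$\rho\ge a+\beta\Delta(0)-o(1)=\Phi(\beta)-o(1).\qquad∎$$

## C Proofs of results in Section 3.2

**Proof of Theorem 2.** Let $\gamma_\ell=\eta_0e^{-\beta(\ell-1)}$ and $\theta_\ell=\gamma_\ell R^2$. The steps of epoch $\ell$ lie in $[e^{-\beta}\gamma_\ell,\gamma_\ell]$. That epoch maps the error $e$ to $M_\ell e+\xi^{(\ell)}$, with $M_\ell$ and $\xi^{(\ell)}$ as in Lemma 8. The lemma applies to each epoch separately, and we use no independence between epochs.

Define $v_0=\bar v_0=0$ and
$$v_\ell=M_\ell v_{\ell-1}+\xi^{(\ell)},\qquad\bar v_\ell=\bar M_\ell\bar v_{\ell-1}+\bar\xi^{(\ell)}.$$
Then
$$w_T-w^*=M_K\cdots M_1(w_0-w^*)+(v_K-\bar v_K)+\bar v_K.$$
We bound the three terms and add them by Minkowski's inequality.

*The initial error.* Every $M_\ell$ is a contraction. Applying Lemma 8(1) to the first epoch gives
$$\mathbb E\|M_K\cdots M_1(w_0-w^*)\|_H^2\le\kappa\exp(-e^{-\beta}\mu n\eta_0)\,\|w_0-w^*\|_H^2.$$

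*The remainder.* We have
$$v_K-\bar v_K=\sum_{\ell=1}^K\bar M_K\cdots\bar M_{\ell+1}\Big[(M_\ell-\bar M_\ell)v_{\ell-1}+\xi^{(\ell)}-\bar\xi^{(\ell)}\Big]. \tag{12}$$
By contractivity and Lemma 8(2),
$$\mathbb E\|v_{\ell-1}\|^2\le\Big(\sum_j\sqrt{\gamma_j\sigma^2d}\Big)^2\le C_\beta\eta_0\sigma^2d.$$
Let $\Omega_\ell$ be the event $\|M_\ell-\bar M_\ell\|>7\sqrt{\theta_\ell\log n}$. On it we use the crude bounds $\|M_\ell-\bar M_\ell\|\le n\theta_\ell$ and $\|v_{\ell-1}\|\le C_\beta\eta_0\sum_i\|\epsilon_ix_i\|$. By Lemma 8(3),
$$\mathbb E\big[\|\epsilon_ix_i\|^2\mathbf 1_{\Omega_\ell}\big]\le n^{-4}\operatorname{tr}\Sigma\le n^{-4}\sigma^2R^2.$$
So $\Omega_\ell$ contributes at most $C_\beta\theta_\ell^2\eta_0^2R^2\sigma^2\le C_\beta\theta_\ell\eta_0\sigma^2$ to $\mathbb E\|(M_\ell-\bar M_\ell)v_{\ell-1}\|^2$. Together with Lemma 8(2), this shows that the bracket in (12) has mean square at most
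$$C_\beta\,\gamma_\ell R^2\log n\cdot\eta_0\sigma^2d.$$

Next,
$$\|H^{1/2}\bar M_K\cdots\bar M_{\ell+1}\|^2\le\frac{C_\beta}{n\gamma_\ell}.$$
For $\ell<K$, this follows from $\lambda e^{-2\lambda s}\le1/s$, where $s\ge e^{-2\beta}n\gamma_\ell$ is the sum of the steps in epoch $\ell+1$. For $\ell=K$, it follows from $\tau\le1$.

The factors $\gamma_\ell$ cancel. Each of the $K$ summands in (12) thus has mean square $H$-norm at most $C_\beta\,\eta_0R^2\log n\cdot\sigma^2d/n$, which gives the second term of the theorem.

*The leading term.* With $W_i$ as in (7), we have $\bar v_K=\sum_iW_i(H)H^{-1}\epsilon_ix_i$. The summands are independent and centred. Hence
$$\mathbb E\|\bar v_K\|_H^2=\sum_i\operatorname{tr}\big(W_i(H)^2H^{-1}\Sigma\big)\le\operatorname{tr}(H^{-1}\Sigma)\max_{\mu\le\lambda\le L}\sum_iW_i(\lambda)^2.$$
Continue the schedule beyond $T$ by the same formula, and put $U_t=\sum_{s=t+1}^\infty\eta_s$. Then
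$$\omega_t(\lambda)\le\lambda\eta_te^{-\lambda(U_t-U_T)}=e^{\lambda U_T}\,\frac{\eta_t}{U_t}\,\psi(\log\lambda U_t). \tag{13}$$
For Algorithm 1 we have $\eta_t/U_t=e^{\beta/n}-1$, $U_t=U_0e^{-\beta t/n}$ and $\lambda U_T\le\tau/\beta$. Summing (13) over $t\equiv i\pmod n$ gives
$$W_i(\lambda)\le e^{\tau/\beta}(e^{\beta/n}-1)\,\Psi\big(\log\lambda U_0-\beta i/n\big).$$
The sum of the squares is a Riemann sum over one full period of $\Psi^2$. By (4),
$$n\sum_iW_i(\lambda)^2\le\Phi(\beta)+C_\beta(\tau+1/n).\qquad∎$$

**Proof of Corollary 3.** On $\mathcal C_\kappa$ we have $d\le\kappa\le n$ and $L\le1$. The stated parameters give $\tau\le1/\log n$ and $K^2\eta_0\log n=O(1/\log\kappa)$. The last term in Theorem 2 is at most $\sqrt\kappa\,n^{-2}\sigma\sqrt d$. Thus $\rho\le\Phi(\beta)+o(1)$ uniformly on $\mathcal C_\kappa$. Theorem 1 gives the reverse inequality for the supremum. ∎

**Proof of Proposition 4.** The proof of Theorem 2 applies unchanged through (13). At position $i$ of any epoch we now have $U_t/\eta_t=2n-i$. Also $U_{t+n}=U_t/2$ and $\lambda U_T\le\tau$. Therefore
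$$W_i(\lambda)\le\frac{e^\tau\sup\Psi}{2n-i},\qquad n\sum_iW_i(\lambda)^2\le\tfrac12(\sup\Psi)^2+C(\tau+1/n).$$
The Fourier series of $\Psi$ gives
$$(\log2)\sup\Psi\le1+2\sum_{m\ge1}\big|\Gamma(1+2\pi\mathrm im/\log2)\big|<1+10^{-4}.$$
Finally, $(1+10^{-4})^2/(2\log^22)<1.041$. ∎

## D Proofs of results in Section 3.3

**Proof of Theorem 5.** Take $\Lambda=\log\kappa$. All the scalar instances $c_j$ lie in $\mathcal C_\kappa$, so
$$\mathbb E[n\bar V]\le\Phi(\beta)+o(1),$$
where the expectation is over the plan. By Lemma 9 and $n\ge\kappa$, every realization satisfies $n\bar V\ge\Phi(\beta)-o(1)$. Markov's inequality then gives $n\bar V\to\Phi(\beta)$ in probability. It therefore suffices to treat an arbitrary sequence of deterministic plans with $n\bar V\to\Phi(\beta)$.

*Step 1: equality in the energy bound.* For such plans, (8) holds eventually. After multiplication by $n$, its three terms are at least $a-o(1)$, $\beta\Delta(0)-o(1)$ and $0$. These bounds sum to $\Phi(\beta)-o(1)$, so each is asymptotically tight. Since $\Delta(0)>0$ and $\sum_t|J_t|^2\ge|\mathcal I|^2/T$, we obtain
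$$T\sim\frac{n\Lambda}\beta,\qquad\sum_t|J_t|^2\sim\frac{\beta\Lambda}n,\qquad\mathcal X=o(T/n^2). \tag{14}$$
Put $\delta_t=\big||J_t|-\beta/n\big|$. Expanding the square gives $\sum_t\delta_t^2=o(T/n^2)$. By Cauchy–Schwarz, $\sum_t\delta_t=o(T/n)$.

*Step 2: the stepsizes.* Call $t$ *good* if $t+2n\le T$, the interval $J_t$ contains no endpoint of $\mathcal I$, and
$$\delta_t\le\delta/n,\qquad\sum_{r=t+1}^{t+2n}\delta_r\le\delta.$$
If $\delta\to0$ slowly enough, Markov's inequality shows that all but $o(T)$ steps are good. Here we used $n=o(T)$, and the fact that at most two intervals of positive length contain an endpoint of $\mathcal I$.

For a good step, $|J_t|=\log(1+\eta_t/u_t)$. Hence $u_t/\eta_t=(1+o(1))\,n/\beta$, which is the first regularity condition.

*Step 3: the gaps.* For good $t$, let $t^+$ be the next good step that uses the same sample, if there is one. Define its gap
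$$q_t=\sum_{r=t+1}^{t^+}|J_r|,$$
which is the distance between the left endpoints of $J_t$ and $J_{t^+}$. There are $T-o(T)$ gaps. The gaps of each sample sum to at most $\Lambda$, so the average gap is at most $\beta+o(1)$.

Fix $0<\zeta<\beta$. By Lemma 6(1), for large $\kappa$ each gap $q_t\le\beta-\zeta$ contributes at least
$$\Big(\frac\beta{2n}\Big)^2\Delta(\beta-\zeta/2)>0$$
to $\mathcal X$. By (14), there are only $o(T)$ such gaps. As $\zeta$ is arbitrary, the average of $(\beta-q_t)_+$ tends to zero. Combined with the bound on the average gap, this shows that the average of $|q_t-\beta|$ tends to zero.

*Step 4: the return times.* For good $t$ and $s\le2n$, the sum $\sum_{r=t+1}^{t+s}|J_r|$ is within $\delta$ of $\beta s/n$. For $s>2n$ it is at least $2\beta-\delta$. Thus $q_t=\beta+o(1)$ implies $t^+-t=(1+o(1))\,n$.

Finally, $t^+$ is the actual next use of sample $i_t$ unless that next use is not good. Each step is the next use of at most one step, so there are only $o(T)$ such exceptions. The second regularity condition therefore holds for all but $o(T)$ steps. ∎
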